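# A short proof of the $O(n^2\log n)$ bound for projecting a point on the intersection of two hyperplanes and a box in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract** Santiago et al. (2019) showed that the projection of a point on the intersection of two hyperplanes and a bounded box in $\mathbb R^n$, together with its Lagrangian multipliers, can be found in $O(n^2\log n)$ arithmetic operations and comparisons. We give a short proof of this result, using a different algorithm. To decide whether a variable attains a given bound, we release that variable and replace its cost by the tangent at the bound. What remains is a projection with only one hyperplane, and its solution answers the question exactly. After $2n$ independent tests of this kind, the multipliers are obtained from linear inequalities in two unknowns. The algorithm is strongly polynomial, detects infeasibility, and needs no rank or nondegeneracy assumption.

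**Keywords** Orthogonal projections · Separable quadratic programming · Active constraints · Strongly polynomial algorithm

**Mathematics Subject Classification** 90C20 · 90C25

## 1 Introduction

Projection on the intersection of one hyperplane and a box amounts to finding a zero of a monotone piecewise affine function of one multiplier. Sorting the breakpoints does this in $O(n\log n)$ operations (Helgason et al. 1980), and median searches do it in $O(n)$ (Brucker 1984; Maculan et al. 2003; Kiwiel 2008).

With two hyperplanes, the multipliers range over a plane and the breakpoints become $2n$ lines. Santiago et al. (2019, Theorem 18 and Lemma 19) obtain an $O(n^2\log n)$ algorithm by describing the set of multipliers that satisfy the first equation, sorting its breakpoints, and scanning them for a solution of the second. Earlier, Megiddo and Tamir (1993) had given linear-time algorithms for separable convex quadratic programs with a fixed number of equations; see also Berman et al. (1993). Their method is asymptotically faster. It locates a maximizer of the Lagrangian dual by the recursive multidimensional search of Megiddo (1984).

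We prove the result of Santiago et al., with the same output and the same operation bound, without any search in the plane of multipliers. The proof rests on one observation (Lemma 4): *a variable attains a bound in the projection if and only if it reaches or passes that bound once it is released and its cost is linearized there.* This follows by looking along one segment. The released variable can be eliminated together with one equation, so each bound is settled by a projection with one hyperplane.

The closest earlier idea is the query used by Megiddo (1984) and Megiddo and Tamir (1993), which locates an optimum relative to a hyperplane by optimizing in one dimension less. Our test is a primal counterpart of that query: the dual of our test problem is the original dual restricted to one of the $2n$ lines. Those lines are also the ones examined by Santiago et al. The gain from the primal form is that every solution involved is unique and the answer is read from one coordinate. The proof therefore needs no level sets, no dual function, no pruning of lines, and no separate treatment of degenerate multipliers. Lemmas 1 and 2 and the final Fourier–Motzkin step are classical, and we include their short proofs. Beyond sorting and elementary convexity, the only result used without proof is the KKT theorem for affine constraints.

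Section 2 states the problem and its optimality conditions. Section 3 contains the test, the algorithm and its analysis. Section 4 works through an example, and Sect. 5 concludes.

We write $J=\{1,\dots,n\}$. An *operation* is an addition, subtraction, multiplication, division or comparison.

## 2 The problem

The data are $\overline x,a,c,\mu,d\in\mathbb R^n$ and $b_1,b_2\in\mathbb R$, with $\mu_i<d_i$ for all $i\in J$. (A variable with equal bounds can be replaced by its value.) The problem is

$$
(P)\qquad \min\ f(x):=\tfrac12\sum_{i\in J}(x_i-\overline x_i)^2
\quad\text{s.t.}\quad a^Tx=b_1,\quad c^Tx=b_2,\quad \mu\le x\le d .
$$

The vectors $a$ and $c$ may be linearly dependent, and $(P)$ may be infeasible. If it is feasible, compactness and strict convexity give a unique solution $x^*$.

For $(\alpha,\beta)\in\mathbb R^2$, put

$$
z_i(\alpha,\beta):=\overline x_i-\alpha a_i-\beta c_i,\qquad
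x_i(\alpha,\beta):=\max\{\mu_i,\min\{z_i(\alpha,\beta),d_i\}\}. \tag{1}
$$

We call $(\alpha,\beta)$ an *optimal pair* if

$$
a^Tx(\alpha,\beta)=b_1,\qquad c^Tx(\alpha,\beta)=b_2. \tag{2}
$$

**Lemma 1** *An optimal pair exists if and only if $(P)$ is feasible. Every optimal pair satisfies $x(\alpha,\beta)=x^*$.*

*Proof* For a differentiable convex objective and affine constraints, a feasible point is optimal if and only if it satisfies the KKT conditions; no constraint qualification is required (Rockafellar 1970, Sect. 28). Here the conditions ask for $\alpha,\beta\in\mathbb R$ and $v_i,w_i\ge0$ with

$$
x_i-z_i(\alpha,\beta)=v_i-w_i,\qquad v_i(x_i-\mu_i)=w_i(d_i-x_i)=0,\qquad i\in J.
$$

For $x_i\in[\mu_i,d_i]$, such $v_i,w_i$ exist exactly when $z_i\le x_i=\mu_i$, or $z_i=x_i$, or $z_i\ge x_i=d_i$. This says that $x_i=x_i(\alpha,\beta)$. Thus the solutions of $(P)$ are exactly the points $x(\alpha,\beta)$ that satisfy (2). □

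## 3 An $O(n^2\log n)$ algorithm

### 3.1 Basic results

We begin with the breakpoint search for one hyperplane.

**Lemma 2** *If $c=0$ and $b_2=0$, then $O(n\log n)$ operations suffice to solve $(P)$ or to find that it is infeasible.*

*Proof* By Lemma 1, we need a zero of $h(\alpha):=a^Tx(\alpha,0)-b_1$. Each term $a_ix_i(\alpha,0)$ is continuous and nonincreasing in $\alpha$, so $h$ is too. Let $T$ consist of $0$ and the numbers $(\overline x_i-\mu_i)/a_i$ and $(\overline x_i-d_i)/a_i$ with $a_i\ne0$. The function $h$ is affine between consecutive elements of $T$, and constant on $(-\infty,\min T]$ and on $[\max T,\infty)$. Hence it has a zero if and only if $h(\min T)\ge0\ge h(\max T)$.

In that case, sort $T$ and use binary search to find equal or consecutive elements $t\le t'$ with $h(t)\ge0\ge h(t')$. Either $t$ is a zero or linear interpolation gives one. There are $O(\log n)$ evaluations of $h$, each taking $O(n)$ operations. □

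A variable with $a_k=c_k=0$ does not occur in (2), so deleting it leaves the optimal pairs unchanged, and (1) recovers its value afterwards. We may therefore assume from now on that $(a_k,c_k)\ne(0,0)$ for all $k\in J$.

For $k\in J$ and $s\in\{\mu_k,d_k\}$, define the *test problem*

$$
(P_{k,s})\qquad
\begin{aligned}
\min\ \ & g(x):=f(x)-\tfrac12(x_k-s)^2\\
\text{s.t.}\ \ & a^Tx=b_1,\quad c^Tx=b_2,\quad \mu_i\le x_i\le d_i\ \ (i\ne k).
\end{aligned}
$$

The subtraction replaces the $k$th term of $f$ by its tangent at $s$. In particular, $g$ is convex:

$$
g(x)=\tfrac12\sum_{i\ne k}(x_i-\overline x_i)^2+(s-\overline x_k)x_k+\text{const}. \tag{3}
$$

**Lemma 3** *If $(P_{k,s})$ is feasible, it has a unique solution. Finding this solution, or detecting infeasibility, takes $O(n\log n)$ operations.*

*Proof* By the symmetry between the two equations, suppose that $a_k\ne0$. Since $x_k$ has no bounds, we can eliminate it by $x_k=(b_1-\sum_{i\ne k}a_ix_i)/a_k$. Substituting in (3) and in the second equation, and dropping a constant, we obtain

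$$
\begin{aligned}
\min\ \ &\tfrac12\sum_{i\ne k}\Big(x_i-\overline x_i-(s-\overline x_k)\frac{a_i}{a_k}\Big)^2\\
\text{s.t.}\ \ &\sum_{i\ne k}\Big(c_i-c_k\frac{a_i}{a_k}\Big)x_i=b_2-c_k\frac{b_1}{a_k},\qquad \mu_i\le x_i\le d_i\ \ (i\ne k).
\end{aligned}
$$

This is a projection on a box and a single equation. Its solution is unique when it is feasible, and Lemma 2 applies. □

Let $y(k,s)$ denote the $k$th coordinate of the solution of $(P_{k,s})$. It exists whenever $(P)$ is feasible, because $(P_{k,s})$ has fewer constraints.

**Lemma 4** *Suppose that $(P)$ is feasible. For each $k\in J$:*

1. *$x_k^*=d_k$ if and only if $y(k,d_k)\ge d_k$;*
2. *$x_k^*=\mu_k$ if and only if $y(k,\mu_k)\le\mu_k$.*

*Proof* Assertion 2 follows from Assertion 1 on replacing $x_k$ by $-x_k$. So let $s=d_k$, and let $y$ solve $(P_{k,s})$. If $y=x^*$, there is nothing to prove. Otherwise $g(y)<g(x^*)$, by uniqueness. The segment from $x^*$ to $y$ satisfies every constraint of $(P)$ except possibly the bounds on the $k$th coordinate. We rule out the two ways in which Assertion 1 could fail.

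Suppose that $x_k^*<d_k\le y_k$. Then the segment contains a point $w$ with $w_k=d_k$. This point is feasible for $(P)$, and the convexity of $g$ gives

$$
f(w)=g(w)\le g(x^*)<f(x^*),
$$

contradicting the optimality of $x^*$.

Suppose that $y_k<d_k=x_k^*$. Then $\nabla f(x^*)=\nabla g(x^*)$, and the convexity of $g$ gives

$$
\nabla f(x^*)^T(y-x^*)\le g(y)-g(x^*)<0.
$$

A small step from $x^*$ towards $y$ thus decreases $f$. It also keeps the $k$th coordinate in $[\mu_k,d_k]$, since $\mu_k<d_k$. This again contradicts the optimality of $x^*$. □

### 3.2 The algorithm

As a function of $z_k$, formula (1) has three affine pieces, and Lemma 4 tells us which one to use. The algorithm records that piece as an affine function $\xi_k(\alpha,\beta)$, together with the interval $I_k$ of values of $z_k$ on which it is valid.

---

**Algorithm 1**

*Input:* $\overline x,a,c,\mu,d,b_1,b_2$. *Output:* an optimal pair, or $\emptyset$.

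1. For each $k\in J$, compute $y(k,\mu_k)$ and $y(k,d_k)$ by Lemma 3. If some test problem is infeasible, return $\emptyset$.

2. For each $k\in J$, set
$$
(\xi_k,\ I_k):=
\begin{cases}
(\mu_k,\ (-\infty,\mu_k]) & \text{if } y(k,\mu_k)\le\mu_k,\\
(d_k,\ [d_k,\infty)) & \text{else if } y(k,d_k)\ge d_k,\\
(z_k,\ [\mu_k,d_k]) & \text{otherwise.}
\end{cases}
$$

3. Return a solution $(\alpha,\beta)$ of the linear system
$$
a^T\xi(\alpha,\beta)=b_1,\qquad c^T\xi(\alpha,\beta)=b_2,\qquad z_k(\alpha,\beta)\in I_k\quad(k\in J), \tag{4}
$$
or return $\emptyset$ if it has none.

---

**Theorem 5** *Algorithm 1 returns a pair if and only if (2) has a solution, that is, if and only if $(P)$ is feasible. Any returned pair satisfies (2), and $x(\alpha,\beta)$ is then the projection.*

*Proof* In each case of Step 2, formula (1) shows that

$$
z_k(\alpha,\beta)\in I_k\ \Longrightarrow\ \xi_k(\alpha,\beta)=x_k(\alpha,\beta). \tag{5}
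$$

Hence every solution of (4) satisfies (2), and by Lemma 1 it yields the projection.

Conversely, let $(\alpha,\beta)$ satisfy (2). By Lemma 1, $(P)$ is feasible and $x^*=x(\alpha,\beta)$, so Step 1 does not return $\emptyset$. By Lemma 4, the three cases of Step 2 occur when $x_k^*=\mu_k$, when $x_k^*=d_k$, and when $\mu_k<x_k^*<d_k$, respectively. In each case, (1) gives $z_k(\alpha,\beta)\in I_k$. By (5) and (2), the pair $(\alpha,\beta)$ solves (4). Step 3 therefore returns a pair. □

**Lemma 6** *Algorithm 1 takes $O(n^2\log n)$ operations. On rational data, it is strongly polynomial.*

*Proof* Step 1 uses Lemma 3 at most $2n$ times, and so takes $O(n^2\log n)$ operations. Step 2 and the coefficients of (4) take $O(n)$.

For Step 3 we use Fourier–Motzkin elimination. Write (4) as at most $2n+4$ linear inequalities. Each has the form $\alpha\ge\ell(\beta)$ or $\alpha\le u(\beta)$, with $\ell,u$ affine, or does not involve $\alpha$. A value of $\beta$ extends to a solution exactly when it satisfies the inequalities of the third kind and $\ell(\beta)\le u(\beta)$ for all pairs $\ell,u$. These are $O(n^2)$ inequalities in one unknown, and one pass finds their solution interval. If the interval is empty, (4) has no solution. Otherwise take $\beta$ to be a finite endpoint, or $0$ if there is none, and then choose $\alpha$ in the same way. Step 3 thus takes $O(n^2)$ operations.

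Finally, every test problem is formed directly from the input, and only the outcomes of comparisons pass from the tests to (4). The breakpoints are arithmetic expressions of length $O(1)$ in the input entries. The values and interpolated zero of $h$, the coefficients of (4), and the numbers in Step 3 are expressions of length $O(n)$. The numbers $y(k,s)$ are expressions of length $O(n^2)$. All computed numbers therefore have encoding length polynomial in that of the input. □

## 4 An example

We take the instance of Santiago et al. (2019, Sect. 4):

$$
a=(3,-4,2),\quad b_1=2,\quad c=(-1,3,-2),\quad b_2=-1,
$$
$$
\mu=0,\quad d=(1,1,1),\quad \overline x=(5,3,2).
$$

The two hyperplanes meet in the line $\big(t,\ 2t-1,\ (5t-2)/2\big)$. The bounds on the three variables require $t\in[0,1]$, $t\in[1/2,1]$ and $t\in[2/5,4/5]$, respectively. All coordinates increase with $t$, and in each test problem all partial derivatives of $g$ are negative on the feasible set. Each test therefore selects the largest $t$ allowed by the other two variables. For both $s=0$ and $s=1$, this gives

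$$
y(1,s)=\tfrac45,\qquad y(2,s)=\tfrac35,\qquad y(3,s)=\tfrac32 .
$$

Step 2 sets $\xi=(z_1,z_2,1)$. The equations in (4) give $z_1=4/5$ and $z_2=3/5$, hence $(\alpha,\beta)=(3,\,24/5)$. The remaining condition holds, since $z_3=28/5\ge1$. The projection is $x^*=(4/5,\,3/5,\,1)$.

## 5 Concluding remarks and future work

Projection on two hyperplanes and a bounded box reduces to $2n$ independent projections on one hyperplane and a box, followed by a linear system in two unknowns.

The logarithmic factor comes only from Lemma 2. The one-hyperplane problem can be solved in $O(n)$ operations (Brucker 1984; Kiwiel 2008), and substituting such a routine makes Algorithm 1 run in $O(n^2)$. This improves on the bound of Santiago et al. (2019), but does not reach the linear bound of Megiddo and Tamir (1993). It would be interesting to find an equally short proof of the linear bound by sharing work between the tests.
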